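# Sharp Threshold for Strong Convergence of an Extragradient-Type Method on Pseudomonotone Variational Inequalities with Non-Lipschitz Scalar Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The viscosity subgradient extragradient methods of Migórski et al. and of Wairojjana et al. differ only in their stepsize formula. The first uses a ratio of norms, the second uses an inner product, and both have a parameter $\mu\in(0,1)$. We compare them on pseudomonotone operators $\mathcal F=g\,\mathcal G$, where $\mathcal G$ is Lipschitz on bounded sets and $g$ is an unknown positive function. Under boundedness, growth and weak continuity conditions, the second method converges strongly whenever the jump ratio of $g$ is less than $1+\sqrt{\mu/(2-\mu)}$. This threshold is exact. The first method can diverge even when $g$ is Hölder continuous. For polynomially decaying viscosity weights, no deterministic nonincreasing stepsize rule makes the scheme converge for all factors with values in $[1,\kappa]$ when $\kappa>2$. Thus the inner-product formula approaches the best possible threshold as $\mu\to1$.

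**Keywords:** pseudomonotone mapping; subgradient extragradient method; non-Lipschitz operator; strong convergence; lower bound

## 1. Introduction

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $\mathcal F:\mathcal E\to\mathcal E$. We study the variational inequality problem [1]:

$$\text{Find } u^*\in\mathcal K \text{ such that } \langle \mathcal F(u^*),y-u^*\rangle\ge0,\quad\forall y\in\mathcal K. \tag{1}$$

The following conditions will be used.

**(C1)** The solution set $S$ of (1) is nonempty, and $\mathcal F$ is pseudomonotone on $\mathcal K$:
$$\langle \mathcal F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle \mathcal F(y),y-x\rangle\ge0,\quad\forall x,y\in\mathcal K.$$

**(C2)** $\mathcal F=g\,\mathcal G$, where $\mathcal G:\mathcal E\to\mathcal E$ is sequentially weakly continuous and Lipschitz on bounded sets, $g:\mathcal E\to(0,\infty)$, and both $g$ and $1/g$ are bounded on bounded sets.

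**(C3)** Either $\mathcal K$ is bounded or $\sup_u\|\mathcal F(u)\|/(1+\|u\|)<\infty$.

The *jump ratio* of $g$ is
$$J(g)=\sup_{B}\ \lim_{r\downarrow0}\ \sup\Big\{\frac{g(x)}{g(y)}:x,y\in B,\ \|x-y\|\le r\Big\},$$
where $B$ runs over all balls. It equals $1$ if $g$ is uniformly continuous on bounded sets. A positive factor changes neither the solutions nor pseudomonotonicity, but it can destroy Lipschitz continuity, and even continuity. The methods below are given only the values of $\mathcal F$.

Censor et al. [2] replaced the second projection in Korpelevich's extragradient method [3] by a projection onto a half-space. Adding a viscosity step [4] with a contraction $f$ gives

$$\begin{cases}v_n=P_{\mathcal K}[u_n-\zeta_n\mathcal F(u_n)],\\ w_n=P_{\mathcal E_n}[u_n-\zeta_n\mathcal F(v_n)],\\ u_{n+1}=\gamma_nf(u_n)+(1-\gamma_n)w_n,\end{cases}\tag{2}$$

where $\mathcal E_n=\{z:\langle u_n-\zeta_n\mathcal F(u_n)-v_n,z-v_n\rangle\le0\}$. For monotone Lipschitz operators, Migórski et al. [5] combined (2) with

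$$\zeta_{n+1}=\min\Big\{\zeta_n,\ \frac{\mu\|u_n-v_n\|}{\|\mathcal F(u_n)-\mathcal F(v_n)\|}\Big\}.\tag{3}$$

For pseudomonotone Lipschitz operators, Wairojjana et al. [6] used the formula of Yang et al. [7],

$$\zeta_{n+1}=\min\Big\{\zeta_n,\ \frac{\mu\|u_n-v_n\|^2+\mu\|w_n-v_n\|^2}{2\langle\mathcal F(u_n)-\mathcal F(v_n),w_n-v_n\rangle}\Big\}.\tag{4}$$

In both rules, $\zeta_{n+1}=\zeta_n$ when the denominator is not positive. The authors of [6] report that their method is the better one, but they prove no comparison. Their analysis cannot distinguish the rules, since both give $\zeta_n\ge\min\{\zeta_0,\mu/L\}$ when $\mathcal F$ is $L$-Lipschitz on $\mathcal E$.

Non-Lipschitz operators are usually treated by a linesearch [8,9] or by stepsizes that may vanish [10]. Recent rules built on local difference quotients assume that $\mathcal F$ itself is locally Lipschitz or generalized-smooth [11–14]. Random relative errors are studied in [15] for cocoercive operators. Closest to our setting are the methods whose second stepsize is a prescribed multiple of the first [16,17]. Here that multiple is $g(v_n)/g(u_n)$. It is unknown, it changes with $n$, and it corrupts the differences from which the stepsize is computed. To our knowledge, no threshold for this situation has been determined.

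In this paper, we put
$$\theta=\sqrt{\mu/(2-\mu)}\in(0,1)$$
and prove the following results.

- Under (C1)–(C3), the unmodified method of [6] converges strongly if $J(g)<1+\theta$ (Theorem 1).
- A factorization $\mathcal F=g\,\mathcal G$ is necessary if (4) is to keep all small stepsizes unchanged, at every point and for every feasible set (Theorem 2).
- The bound $1+\theta$ is exact. Above it, convergence can fail for every choice of weights $\gamma_n$. At equality, it can fail whenever $n\gamma_n\to\infty$ (Theorem 3).
- Rule (3) diverges on an explicit planar problem with a Hölder continuous factor, on which rule (4) converges (Theorem 4).
- For weights such as $\gamma_n=c(n+2)^{-p}$ with $0<p\le1$, no deterministic nonincreasing rule in (2) has a threshold above $2=\lim_{\mu\to1}(1+\theta)$ (Theorem 5).

Section 2 collects known facts. Section 3 contains the algorithm and Theorems 1 and 2. Section 4 contains the examples and the lower bound.

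## 2. Preliminaries

**Lemma 1** ([18])**.** *Let $C\subset\mathcal E$ be nonempty, closed and convex. For $x\in\mathcal E$ and $y\in C$,*
$$\langle x-P_Cx,y-P_Cx\rangle\le0,\qquad \|P_Cx-y\|^2\le\|x-y\|^2-\|x-P_Cx\|^2.$$
*If $C=\{z:\langle\nu,z\rangle\le0\}$, then $\langle x,P_Cx\rangle=\|P_Cx\|^2$ and $\|P_Cx\|=\operatorname{dist}(x,\mathbb R_+\nu)$.*

**Lemma 2** ([19])**.** *If $\mathcal G$ is continuous and pseudomonotone on $\mathcal K$, then the solution set of its variational inequality is $\{x\in\mathcal K:\langle\mathcal G(y),y-x\rangle\ge0\ \forall y\in\mathcal K\}$. In particular, it is closed and convex.*

**Lemma 3** ([20,21])**.** *Let $s_n\ge0$, $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$. Each of the following conditions implies $s_n\to0$.*

(i) *$s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n$, and $\limsup_k t_{n_k}\le0$ along every subsequence with $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$.*

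(ii) *$s_{n+1}\le(1-\alpha_n)s_n+\beta_n$, where $\beta_n\ge0$ is summable or is $o(\alpha_n)$.*

## 3. Main Results

We first recall the method of [6].

---

**Algorithm 1** (Viscosity subgradient extragradient method with the inner-product rule).

**Step 0:** Choose $u_0\in\mathcal K$, $\mu\in(0,1)$, $\zeta_0>0$, a contraction $f:\mathcal E\to\mathcal E$ with constant $\rho\in[0,1)$, and weights $\gamma_n\in(0,1)$ with $\gamma_n\to0$ and $\sum\gamma_n=\infty$.

**Step 1:** Compute $v_n$, $w_n$ and $u_{n+1}$ by (2).

**Step 2:** Compute $\zeta_{n+1}$ by (4), increase $n$ and return to Step 1.

---

In [6] the method stops if $u_n=v_n$, in which case $u_n\in S$. We let it continue. This test is never met in our counterexamples. Write
$$d_n=u_n-v_n,\qquad e_n=w_n-v_n,\qquad A_n=\zeta_n\langle\mathcal F(u_n)-\mathcal F(v_n),e_n\rangle.$$

Part (iii) of the next lemma is the key estimate. The difference $\mathcal F(u_n)-\mathcal F(v_n)$ can be arbitrarily large compared with $\|d_n\|$, but its inner product with $e_n$ is still controlled.

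**Lemma 4.** *For any operator $\mathcal F$, one iteration of Algorithm 1 has the following properties.*

(i) *$\|e_n\|^2\le A_n$. If $\zeta_{n+1}=\zeta_n$, then $\|e_n\|\le\theta\|d_n\|$.*

(ii) *If $A_n\le\theta\|d_n\|\|e_n\|$, then $\zeta_{n+1}=\zeta_n$.*

(iii) *Let $\mathcal F=g\,\mathcal G$ with $g>0$ and $\|\mathcal G(u_n)-\mathcal G(v_n)\|\le L\|d_n\|$. Put $\lambda=g(v_n)/g(u_n)$. Then*
$$A_n\le\big(\max\{\lambda,\lambda^{-1}\}-1+\zeta_nL\max\{g(u_n),g(v_n)\}\big)\|d_n\|\|e_n\|.$$

**Proof.** We omit the index $n$. Put $\nu=d-\zeta\mathcal F(u)$ and $m=d-\zeta\mathcal F(v)$. Then $e$ is the projection of $m$ onto $\{z:\langle\nu,z\rangle\le0\}$. By Lemma 1,
$$\langle m,e\rangle=\|e\|^2,\qquad\langle\nu,e\rangle\le0,\qquad A=\langle m-\nu,e\rangle=\|e\|^2-\langle\nu,e\rangle.\tag{5}$$

(i) The first claim follows from (5). If the stepsize is unchanged, then $2\|e\|^2\le2A\le\mu(\|d\|^2+\|e\|^2)$, which gives the second.

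(ii) From $\|e\|^2\le A$ we get $\|e\|\le\theta\|d\|$. Since $t/(1+t^2)$ increases on $[0,1]$,
$$2A\le2\theta\|d\|\|e\|\le\frac{2\theta^2}{1+\theta^2}(\|d\|^2+\|e\|^2)=\mu(\|d\|^2+\|e\|^2).$$

(iii) We have
$$m-\lambda\nu=(1-\lambda)d+\zeta g(v)(\mathcal G(u)-\mathcal G(v)).$$
Both $\|e\|^2$ and $-\langle\nu,e\rangle$ are nonnegative. Hence
$$\min\{1,\lambda\}A\le\|e\|^2-\lambda\langle\nu,e\rangle=\langle m-\lambda\nu,e\rangle\le\big(|1-\lambda|+\zeta Lg(v)\big)\|d\|\|e\|.$$
Dividing by $\min\{1,\lambda\}$ proves the claim. □

Inequality (6) below is Lemma 7 of [6]. We include its proof to show that it needs no continuity.

**Lemma 5.** *Assume (C1)–(C3). For every $p\in S$,*
$$\|w_n-p\|^2\le\|u_n-p\|^2-\Big(1-\frac{\mu\zeta_n}{\zeta_{n+1}}\Big)(\|d_n\|^2+\|e_n\|^2).\tag{6}$$
*Moreover, $\{u_n\}$, $\{v_n\}$ and $\{w_n\}$ are bounded.*

**Proof.** We have $p\in\mathcal K\subset\mathcal E_n$ and $\langle\mathcal F(v_n),v_n-p\rangle\ge0$. Lemma 1 and (5) give
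$$\begin{aligned}\|w_n-p\|^2&\le\|u_n-p\|^2-\|d_n-e_n\|^2-2\zeta_n\langle\mathcal F(v_n),e_n\rangle\\&=\|u_n-p\|^2-\|d_n\|^2+\|e_n\|^2.\end{aligned}$$
By (4), $2\|e_n\|^2\le2A_n\le\mu(\zeta_n/\zeta_{n+1})(\|d_n\|^2+\|e_n\|^2)$. This proves (6).

Let $I=\{n:\zeta_{n+1}<\mu\zeta_n\}$. Then $\sum_{n\in I}\zeta_n\le\zeta_0/(1-\mu)$. Put
$$R_n=\max\{1,\ \|f(p)-p\|/(1-\rho),\ \|u_n-p\|\},$$
so that $\|f(u_n)-p\|\le R_n$. For $n\notin I$, inequality (6) gives $R_{n+1}\le R_n$.

Since $v_n\in\mathcal K$ and $\|v_n-p\|\le\|u_n-p\|+\zeta_0\|\mathcal F(u_n)\|$, conditions (C2) and (C3) give $\|\mathcal F(v_n)\|\le CR_n$ for a constant $C$. Also $\|w_n-p\|\le\|u_n-p\|+\zeta_n\|\mathcal F(v_n)\|$. Thus $R_{n+1}\le(1+C\zeta_n)R_n$ for $n\in I$. It follows that $\{R_n\}$ is bounded, and so are the three sequences. □

**Lemma 6.** *Assume (C1)–(C3) and $J(g)<1+\theta$. Then $\{\zeta_n\}$ has a positive limit.*

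**Proof.** Take a ball $B$ containing all $u_n$ and $v_n$, and a number $\kappa\in(J(g),1+\theta)$. Choose $r>0$ such that $g(x)\le\kappa g(y)$ whenever $x,y\in B$ and $\|x-y\|\le r$.

If $\|d_n\|\le r$, we apply Lemma 4(iii). If $\|d_n\|>r$, then $A_n\le2r^{-1}\zeta_n\sup_B\|\mathcal F\|\,\|d_n\|\|e_n\|$. Hence there is $\Lambda>0$ such that
$$A_n\le(\kappa-1+\Lambda\zeta_n)\|d_n\|\|e_n\|\quad\text{for all }n.$$

Let $\bar\zeta=(1+\theta-\kappa)/\Lambda$. If $\zeta_n\le\bar\zeta$, then $\zeta_{n+1}=\zeta_n$ by Lemma 4(ii). Otherwise $\kappa-1+\Lambda\zeta_n\le\theta\zeta_n/\bar\zeta$, so the quotient in (4), when it is used, is at least $\mu\bar\zeta/\theta$. Therefore $\zeta_n\ge\min\{\zeta_0,\mu\bar\zeta/\theta\}$ for all $n$. □

**Theorem 1.** *Assume (C1)–(C3) and*
$$J(g)<1+\sqrt{\frac{\mu}{2-\mu}}.$$
*Then the sequences $\{u_n\}$, $\{v_n\}$ and $\{w_n\}$ of Algorithm 1 converge strongly to the unique point $u^*$ with $u^*=P_Sf(u^*)$.*

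**Proof.** With Lemma 6 available, we follow the usual viscosity argument. The operator $\mathcal G$ is pseudomonotone on $\mathcal K$ and has the solution set $S$. Thus $u^*$ exists by Lemma 2 and the contraction principle.

Put $s_n=\|u_n-u^*\|^2$ and $t_n=2\langle f(u^*)-u^*,u_{n+1}-u^*\rangle$. By (6) and Lemma 6, for all large $n$,
$$\begin{aligned}s_{n+1}&\le\|\gamma_n(f(u_n)-f(u^*))+(1-\gamma_n)(w_n-u^*)\|^2+\gamma_nt_n\\&\le(1-(1-\rho)\gamma_n)s_n-\tfrac{1-\mu}{2}(\|d_n\|^2+\|e_n\|^2)+\gamma_nt_n.\end{aligned}\tag{7}$$

Consider a subsequence along which $\liminf(s_{n+1}-s_n)\ge0$. Along it, (7) gives $d_n\to0$ and $e_n\to0$, and hence $u_{n+1}-v_n\to0$. Pass to a further subsequence along which $t_n$ tends to its upper limit and $v_n\rightharpoonup x\in\mathcal K$. For $y\in\mathcal K$, Lemma 1 gives
$$\langle\mathcal G(u_n),y-v_n\rangle\ge\frac{\langle d_n,y-v_n\rangle}{\zeta_ng(u_n)}\longrightarrow0.$$
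Since $\mathcal G(u_n)-\mathcal G(v_n)\to0$, we obtain
$$\liminf\langle\mathcal G(v_n),y-v_n\rangle\ge0.\tag{8}$$

Suppose that $x\notin S$. Choose $y\in\mathcal K$ with $\langle\mathcal G(x),y-x\rangle<0$. Then choose $\tau\in(0,1)$ so small that $y'=x+\tau(y-x)$ satisfies $\langle\mathcal G(y'),y-x\rangle<0$. Eventually $\langle\mathcal G(y'),v_n-y'\rangle>0$, so $\langle\mathcal G(v_n),v_n-y'\rangle\ge0$ by pseudomonotonicity. Consequently,
$$\langle\mathcal G(v_n),y-v_n\rangle\le\langle\mathcal G(v_n),y-y'\rangle\longrightarrow(1-\tau)\langle\mathcal G(x),y-x\rangle<0,$$
contrary to (8).

Thus $x\in S$, and along the subsequence $\lim t_n=2\langle f(u^*)-u^*,x-u^*\rangle\le0$. Lemma 3(i) now gives $s_n\to0$. Finally, (7) gives $d_n\to0$ and $e_n\to0$ along the whole sequence. □

**Remark 1.** The case $g\equiv1$ contains the convergence theorem of [6], with Lipschitz continuity understood on $\mathcal E$, as its proof requires. Our proofs use $g$ only through the numbers $g(u_n)$ and $g(v_n)$. They therefore also apply when each evaluation of such an operator is multiplied by an arbitrary error in $[1,\kappa]$, where $\kappa<1+\theta$. For the value $\mu=1/4$ used in [6], the threshold is $1+1/\sqrt7\approx1.378$.

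We next show that rule (4) itself leads to the factorization in (C2). Call $\mathcal F$ *stable* if there is $\bar\zeta>0$ such that $\zeta_{n+1}=\zeta_n$ for every feasible set $\mathcal K$, every point $u_n\in\mathcal E$ and every $\zeta_n\in(0,\bar\zeta]$. For rule (3), singleton feasible sets show that stability is the same as Lipschitz continuity.

**Theorem 2.** *Let $\mathcal F:\mathcal E\to\mathcal E$ be an arbitrary map, and consider rule (4).*

(i) *If $\mathcal F=g\,\mathcal G$ with $\mathcal G$ Lipschitz and $1\le g\le\kappa<1+\theta$, then $\mathcal F$ is stable.*

(ii) *If $\mathcal F$ is stable and $\kappa>1/(1-\theta)$, then $\mathcal F=g\,\mathcal G$ with $\mathcal G$ Lipschitz and $1\le g\le\kappa$.*

*In particular, $\mathcal F$ is stable for every $\mu\in(0,1)$ if and only if it has such a factorization for every $\kappa>1$.*

**Proof.** Part (i) follows from Lemma 4(ii) and (iii). For (ii), take $u\ne v$ with $\|\mathcal F(u)\|\ge\|\mathcal F(v)\|$, and put
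$$d=\frac{u-v}{\|u-v\|},\qquad p=\frac{\bar\zeta\mathcal F(u)}{\|u-v\|},\qquad q=\frac{\bar\zeta\mathcal F(v)}{\|u-v\|}.$$
Apply stability at $u$ with $\mathcal K=\{v\}$, and at $v$ with $\mathcal K=\{u\}$. By Lemmas 1 and 4(i), for $0<s\le1$,
$$\operatorname{dist}\big(d-sq,\mathbb R_+(d-sp)\big)\le\theta,\qquad\operatorname{dist}\big(-d-sp,\mathbb R_+(-d-sq)\big)\le\theta.\tag{9}$$

Put $\theta'=1-1/\kappa>\theta$, and fix $\epsilon\in(0,1)$ with $\theta'\sqrt{1-\epsilon^2}>\theta$. Suppose first that $\|p\|\ge4/\epsilon$. The projection of $d-q$ onto $\mathbb R_+(d-p)$ is $t(d-p)$, where $0\le t\le(\|q\|+1)/(\|p\|-1)\le3$. Hence (9) with $s=1$ gives
$$\|q-tp\|\le|1-t|+\theta\le3.\tag{10}$$

Choose $d'\in\{d,-d\}$ with $\langle d',p\rangle\ge0$, and let $h$ be the unit vector along $d'+\epsilon p/\|p\|$. Set
$$c=\langle h,d'\rangle\ge\sqrt{1-\epsilon^2},\qquad P=\langle h,p\rangle\ge\epsilon\|p\|/2\ge2,\qquad Q=\langle h,q\rangle.$$

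**Case 1:** $d'=d$. Take $s=c/P$. Then $h\perp d-sp$, so the first inequality in (9) gives $|c-sQ|\le\theta$. Thus $Q\ge(1-\theta')P$.

**Case 2:** $d'=-d$. Take $s=c(1+\theta')/P$. Then $\langle h,d'-sp\rangle=-c\theta'<-\theta$, so the second inequality in (9) forces $\langle h,d'-sq\rangle<0$. Thus $Q>P/(1+\theta')\ge(1-\theta')P$.

In both cases $P/\kappa\le Q\le tP+3$. By (10), $\|q\|\ge t\|p\|-3\ge\|p\|/\kappa-6/\epsilon-3$. We have therefore found a constant $C$, independent of $u$ and $v$, such that
$$\|\mathcal F(u)\|\le\kappa\|\mathcal F(v)\|+C\|u-v\|,\qquad\operatorname{dist}(\mathcal F(v),\mathbb R_+\mathcal F(u))\le C\|u-v\|.\tag{11}$$
After enlarging $C$, these inequalities also hold when $\|p\|<4/\epsilon$. The first one holds trivially for the opposite ordering of the norms.

Now take the Lipschitz envelope $\ell(x)=\inf_y\{\|\mathcal F(y)\|+C\|x-y\|\}$. It is $C$-Lipschitz, and $\|\mathcal F\|/\kappa\le\ell\le\|\mathcal F\|$ by (11). Put $g=\|\mathcal F\|/\ell$ where $\mathcal F\neq0$, put $g=1$ elsewhere, and let $\mathcal G=\mathcal F/g$. If $\|\mathcal F(u)\|\ge\|\mathcal F(v)\|>0$, then
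$$\|\mathcal G(u)-\mathcal G(v)\|\le|\ell(u)-\ell(v)|+\Big\|\frac{\|\mathcal F(v)\|}{\|\mathcal F(u)\|}\mathcal F(u)-\mathcal F(v)\Big\|\le3C\|u-v\|,$$
because the last norm is at most twice the distance in (11). If $\mathcal F(v)=0$, then $\|\mathcal G(u)-\mathcal G(v)\|=\ell(u)\le C\|u-v\|$. This proves (ii).

The final assertion follows from (i) and (ii), since $\theta\to0$ as $\mu\to0$. □

## 4. Examples and Lower Bounds

All three examples satisfy (C1)–(C3) and use $f(u)=u/2$. Their behaviour is proved analytically. We identify $\mathbb R^2$ with $\mathbb C$.

**Example 1.** Let $\mathcal E=\mathbb R$, $\mathcal K=[-R,0]$ and $\mathcal G(u)=1-u$. Since $\mathcal G>0$ on $\mathcal K$, it is pseudomonotone there, and $S=\{-R\}$.

**Theorem 3.** *Let $\mu$, $\zeta_0$ and $\{\gamma_n\}$ be as in Step 0. Suppose either that $\kappa>1+\theta$, or that $\kappa=1+\theta$ and $n\gamma_n\to\infty$. Then there are $R>0$, $u_0\in\mathcal K$ and a function $g:\mathbb R\to[1,\kappa]$, smooth except at $0$ and with $J(g)=\kappa$, for which Algorithm 1 on Example 1 converges to $0\notin S$.*

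**Proof.** We first construct an unconstrained run with $u_0<0$, prescribing $g(u_n)=1$ and $g(v_n)=\kappa$. Put
$$x_n=1-u_n,\qquad t_n=\kappa(1+\zeta_n)-1>\theta,\qquad\beta_n=\kappa\zeta_n(1+\zeta_n).$$
Then $1-v_n=(1+\zeta_n)x_n$, $d_n=\zeta_nx_n$, $e_n=-t_nd_n$ and $A_n=e_n^2$. All iterates are negative, and
$$\zeta_{n+1}=\chi(t_n)\zeta_n,\qquad|u_{n+1}|=(1-\gamma_n/2)|u_n|+(1-\gamma_n)\beta_n(1+|u_n|),$$
where $\chi(t)=\mu(1+t^{-2})/2$. Note that $\chi(\theta)=1$ and $\chi'<0$.

If $\kappa>1+\theta$, then $\chi(t_n)\le\chi(\kappa-1)<1$, so $\sum\beta_n<\infty$. The sequence $\{u_n\}$ is bounded because $x_{n+1}\le(1+\beta_n)x_n$. Lemma 3(ii) gives $u_n\to0$.

If $\kappa=1+\theta$, then $\chi(t_n)\le1-c\zeta_n$ for some $c>0$, by the mean value theorem. Thus $1/\zeta_{n+1}\ge1/\zeta_n+c$ and $\beta_n=O(1/n)=o(\gamma_n)$. Eventually $|u_{n+1}|\le(1-\gamma_n/4)|u_n|+\beta_n$, and again $u_n\to0$. In both cases $v_n\to0$ as well.

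It remains to realize the prescribed values by a function. The stepsizes do not depend on $u_0$, and
$$x_{n+1}=\big(1-\gamma_n/2+(1-\gamma_n)\beta_n\big)x_n+\gamma_n/2.$$
Hence $x_n=P_n(x_0+C_n)$, where $P_n>0$ and $C_n$ are independent of $x_0$, and $\{C_n\}$ is strictly increasing. The equation $u_n=v_k$ means $x_n=(1+\zeta_k)x_k$. It is impossible for $n=k$, and it holds for at most one $x_0$ when $n\ne k$.

Choose $u_0<0$ outside this countable exceptional set. Then $\{u_n\}$ and $\{v_n\}$ are disjoint closed subsets of $\mathbb R\setminus\{0\}$. So there is $g:\mathbb R\to[1,\kappa]$, smooth away from $0$, with the prescribed values. Since $d_n\to0$, we have $J(g)=\kappa$.

Finally, take $R>\sup|v_n|$. The projection onto $\mathcal K$ is then inactive and $\mathcal E_n=\mathbb R$, so the constructed run is the run of Algorithm 1. □

**Example 2.** Let $\mathcal E=\mathbb C$, $\mathcal K=\{\operatorname{Im}u\ge0\}$ and
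$$\mathcal G(u)=i(u-1),\qquad g(u)=1+\tfrac1{10}\min\{1,\sqrt{|\operatorname{Im}u|}\}.$$
The operator $\mathcal G$ is monotone, $S=[1,\infty)$ and $J(g)=1$. Take $u_0=0$ and the weights $\gamma_n=\frac1{100(n+2)}$ used in [6].

**Theorem 4.** *In Example 2, let $\mu\in(0,1)$ and $0<\zeta_0\le10^{-4}\mu^2$. With rule (4), $u_n\to1\in S$. With rule (3), $\{u_n\}$ does not converge and has the cluster point $0\notin S$.*

Multiplying $\mathcal F$ by a positive constant is equivalent to multiplying $\zeta_0$ by it. Thus the theorem applies to $10^{-5}\mathcal F$ with the values $\mu=0.25$ and $\zeta_0=0.33$ used in [6].

**Proof.** The first claim is Theorem 1. For rule (3), we show that the iterates repeatedly circle the point $1$, come very close to $S$, lose almost all of their stepsize, and drift back to $0$. Write
$$u_n=x_n+iy_n,\qquad z_n=u_n-1,\qquad s_n=(n+2)\zeta_n.$$
At step $n$, put $a=\zeta_ng(u_n)$ and $b=\zeta_ng(v_n)$. Both lie in $[\zeta_n,1.1\zeta_n]$. Call $n$ *regular* if $|z_n|\le1$, $s_n\le10$, and either $y_n>0$ or $n=0$. A regular step is of one of two kinds.

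- In a *free step*, $y_n\ge a(x_n-1)$. Then $v_n-1=(1-ia)z_n$ and $w_n-1=(1-ib-ab)z_n$.
- In a *contact step*, $y_n<a(x_n-1)$. Then $x_n>1$, $y_n<1.1\zeta_n$, $v_n=x_n+ay_n$, $\mathcal E_n=\mathcal K$ and
$$w_n=x_n+i\max\{0,\ y_n-\zeta_n(x_n+ay_n-1)\}.$$

In both cases $|w_n-1|\le|z_n|$, $|w_n-u_n|\le2\zeta_n$ and $\operatorname{Im}w_n\ge-aby_n$. For a free step with $x_n>1$, the last inequality uses $b\le a$, which holds because $0\le\operatorname{Im}v_n\le y_n$.

Since $ab\le1.21\zeta_0s_n/(n+2)<\gamma_n/2$, we get $y_{n+1}>0$. For $n=0$, this follows from $\operatorname{Im}w_0=b$. Also $|z_{n+1}|\le1$. Hence regularity persists as long as $s_n\le10$, and
$$|u_{n+1}|\le(1-\gamma_n/2)|u_n|+2\zeta_n.\tag{12}$$

To evaluate (3), use
$$\mathcal F(u_n)-\mathcal F(v_n)=i(g(u_n)-g(v_n))z_n+ig(v_n)d_n.$$
In a free step, $\zeta_n|z_n|\le|d_n|\le1.1\zeta_n$, and so
$$\zeta_n|\mathcal F(u_n)-\mathcal F(v_n)|\le\big(0.1\sqrt{|d_n|}+1.1\zeta_n\big)|d_n|\le\mu|d_n|.$$
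Thus free steps keep the stepsize. In a contact step with $x_n\ge3/2$, we have $\sqrt{y_n}\le0.011\mu$, $y_n\le|d_n|\le1.01y_n$ and $\sqrt{y_n}/30\le|\mathcal F(u_n)-\mathcal F(v_n)|\le\sqrt{y_n}$. Therefore
$$\min\{\zeta_n,\mu\sqrt{y_n}\}\le\zeta_{n+1}\le31\sqrt{y_n}.\tag{13}$$

Call a regular index $N$ a *starting index* if $|u_N|\le3s_N\le1/10$. The index $0$ is one. We follow the run from a starting index $N$ through three phases.

**Phase 1 (rotation).** While the steps are free, $\zeta_n=\zeta:=\zeta_N$, and (12) gives $|u_n|\le3s_n$. Hence $\gamma_n|u_n|/2\le3\zeta/200$. Moreover,
$$z_{n+1}=z_n-(1-\gamma_n)(ib+ab)z_n-\gamma_nu_n/2.$$
As long as $|z_n|\ge0.8$, it follows that
$$\big|\log(z_{n+1}/z_n)+i(1-\gamma_n)b\big|\le\zeta/50.$$
Each such step decreases $\arg z_n\in(0,\pi]$ by an amount in $[0.9\zeta,1.2\zeta]$, and multiplies $|z_n|$ by at least $e^{-\zeta/50}$. For up to $3.6/\zeta$ free steps, induction gives $|z_n|\ge0.9e^{-0.072}>0.8$ and $s_n<4$. But the range of the argument allows fewer than $3.5/\zeta$ such steps.

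So a first contact step $M$ occurs, with $s_M\le4$ and $x_M\ge1.7$. From $1.7\le|u_M|\le3(M+2)\zeta_0$ we get $M\ge5000$.

**Phase 2 (collapse of the stepsize).** For $M\le n\le2M+1$ we have $s_n\le8$. Contact steps give $x_{n+1}=(1-\gamma_n/2)x_n$, and $\sum_{n=M}^{2M}\gamma_n/2\le1/200$. Thus $x_n\ge3/2$ in this range for as long as contact persists.

In such a step, $\operatorname{Im}w_n\le\min\{y_n,0.1\zeta_n\}$. By (13) and $y_n\le0.011\mu\sqrt{y_n}$,
$$y_{n+1}\le\min\{y_n,0.11\zeta_n\}\le0.11\zeta_{n+1}<\zeta_{n+1}(x_{n+1}-1).$$
So the next step is again a contact step, and $\operatorname{Im}w_{n+1}=0$. Consequently $y_{n+1}=\gamma_ny_n/2\le y_n/400$ for $M<n\le2M$. Now (13) gives
$$\zeta_{2M}\le31\cdot20^{2-M}\le16^{-M}.$$

**Phase 3 (return).** Let $T=4^M$. For $2M\le n\le T$ we have $s_n<1/100$, and (12) gives
$$|u_T|\le\epsilon_M:=2\Big(\frac{2M+2}{4^M+2}\Big)^{1/200}+2\cdot4^{-M}\le\frac1{100}.$$
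Let $N'$ be the first $n\ge T$ with $(n+2)\zeta_T\ge1/100$. By induction, for $T\le n\le N'$ we have $\zeta_n=\zeta_T$ and $|u_n|\le\epsilon_M+2s_n<1$, so that step $n$ is free. In particular, $|u_{N'}|\le3s_{N'}\le1/10$, and $N'$ is a starting index.

The three phases therefore repeat forever. In each cycle $x_M\ge1.7$ and $|u_T|\le\epsilon_M$. Since $\epsilon_M\to0$ as $M\to\infty$, the proof is complete. □

We finally ask whether another formula could do better than (4). A *nonincreasing rule* is any deterministic procedure that, starting from a given $\zeta_0$, chooses $\zeta_{n+1}\in(0,\zeta_n]$. It may use all points and operator values seen so far, including $\mathcal F(u_{n+1})$. It may also know $\mathcal G$, $f$ and all the weights. We assume that, for some constant $C_0$,
$$0\le\frac1{\gamma_{n+1}}-\frac1{\gamma_n}\le C_0\quad\text{for all }n.\tag{14}$$
This holds for $\gamma_n=c(n+2)^{-p}$ with $0<p\le1$.

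**Example 3.** Let $\mathcal K=\mathcal E=\mathbb C$, $u_0=0$ and $\mathcal G(u)=\beta i(u-1)$ with $\beta>0$. The unique solution is $1$.

**Theorem 5.** *Let $\kappa>2$ and $\zeta_0>0$, and let the weights satisfy Step 0 and (14). There is $\beta>0$ with the following property. For every nonincreasing rule, there is $g:\mathbb C\to[1,\kappa]$ such that scheme (2), applied to $\mathcal F=g\,\mathcal G$ in Example 3, does not converge to the solution.*

**Proof.** We construct $g$ along the run, with $g(u_n)=1$ and $g(v_n)=\lambda_n\in[2,\kappa]$. Put $z_n=u_n-1$, $\tau_n=\beta\zeta_n$ and $r_n=\gamma_n/\tau_n$. Then $v_n-1=(1-i\tau_n)z_n$ and
$$z_{n+1}=m_nz_n-\frac{\gamma_n}2+\gamma_n\Big(\frac12-m_n\Big)z_n,\qquad m_n=1-\lambda_n(i\tau_n+\tau_n^2).\tag{15}$$
Since $\lambda_n\ge2$,
$$|m_n|^2=1+\lambda_n(\lambda_n-2)\tau_n^2+\lambda_n^2\tau_n^4\ge1.$$
We take $\beta$ small, and all constants in $O(\cdot)$ depend only on $\kappa$. Then
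$$m_n=|m_n|e^{-i\psi_n},\qquad|m_n|=1+O(\tau_n^2),\qquad\psi_n=\lambda_n\tau_n+O(\tau_n^2).$$

The bound $|m_n|\ge1$ alone does not defeat vanishing stepsizes, because the viscosity step is contractive. We therefore also slow the rotation whenever the viscosity term points away from the solution.

Fix $\delta\in(0,1)$ so small that
$$\lambda(\varphi)=\frac{2+\kappa}{2(1-\delta\cos\varphi)}\in(2,\kappa)\quad\text{for all }\varphi.$$
The function $(\frac12\cos\varphi+\frac\delta4)/\lambda(\varphi)$ has mean zero over a period. Hence there is a smooth periodic function $h\ge0$ with
$$\lambda(\varphi)h'(\varphi)=\tfrac12\cos\varphi+\tfrac\delta4.\tag{16}$$
Define
$$V_n(\varphi)=\operatorname{Re}(z_ne^{i\varphi})+r_nh(\varphi).$$

*Construction.* Suppose that $z_n\ne0$ and that the rule has chosen $\zeta_n$. If $n\ge1$ and $V_n(\varphi_{n-1}+\psi_{n-1})\ge0$, put $\varphi_n=\varphi_{n-1}+\psi_{n-1}$. Otherwise put $\varphi_n=-\arg z_n$. In either case $V_n(\varphi_n)\ge0$.

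Choose $\lambda_n\in[2,\kappa]$ with $|\lambda_n-\lambda(\varphi_n)|\le\tau_n$, in such a way that $z_{n+1}\ne0$ and
$$1+(1-it)z_{n+1}\notin\{u_0,v_0,\dots,u_n,v_n\}\quad\text{for all }t\ge0.$$
This is possible. Indeed, for $p\ne0$ the points $p/(1-it)$ lie on a circle, while $z_{n+1}$ is a nonconstant affine function of $\lambda_n$. So only finitely many values of $\lambda_n$ are excluded.

All the points $u_n$ and $v_n$ are thus distinct, whatever stepsizes the rule chooses. Setting $g(v_n)=\lambda_n$ and $g=1$ elsewhere defines a single operator that reproduces the run.

*Nonconvergence.* Suppose that $z_n\to0$. We first show that $r_n\to0$. By (15),
$$z_{n+1}-z_n=-\gamma_n/2+O((\tau_n+\gamma_n)|z_n|).$$
Sum this over $N\le n<N+\lceil1/\gamma_N\rceil$. In this range, $\tau_n\le\tau_N$, and $\gamma_N/(1+C_0)\le\gamma_n\le\gamma_N$ by (14). We obtain
$$\frac1{2(1+C_0)}\le O\Big(\big(1+r_N^{-1}\big)\sup_{n\ge N}|z_n|\Big),$$
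and so $r_N\to0$.

Write $\varphi'=\varphi_n+\psi_n$ and $X_n=\operatorname{Re}(z_ne^{i\varphi_n})$. By (15),
$$\begin{aligned}V_{n+1}(\varphi')-V_n(\varphi_n)={}&(|m_n|-1)X_n+\Big[r_n\big(h(\varphi')-h(\varphi_n)\big)-\frac{\gamma_n}2\cos\varphi'\Big]\\&+(r_{n+1}-r_n)h(\varphi')+O(\gamma_n|z_n|).\end{aligned}$$
We estimate the first three terms.

- Since $V_n(\varphi_n)\ge0$, we have $X_n\ge-r_n\max h$. So the first term is at least $-O(\gamma_n\tau_n)$.
- By (16) and Taylor's formula, the bracket equals $\gamma_n(\delta/4+O(\tau_n))$.
- By $\tau_{n+1}\le\tau_n$ and (14), we have $r_{n+1}-r_n\ge-C_0\gamma_nr_n$. As $h\ge0$, the third term is at least $-o(\gamma_n)$.

Thus, for a constant $C$ depending only on $\kappa$,
$$V_{n+1}(\varphi')-V_n(\varphi_n)\ge\gamma_n\big(\delta/4-C\tau_0-o(1)\big).$$
Fix $\beta$ at the outset so that $C\tau_0\le\delta/8$. For all large $n$, the construction then takes $\varphi_{n+1}=\varphi'$, and
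$$V_{n+1}(\varphi_{n+1})\ge V_n(\varphi_n)+\delta\gamma_n/16.$$
Since $\sum\gamma_n=\infty$, we get $V_n(\varphi_n)\to\infty$. This contradicts $V_n(\varphi_n)\le|z_n|+r_n\max h\to0$. □

## 5. Conclusions

Under (C1)–(C3), the Lipschitz hypothesis of [6] is needed only up to a positive scalar factor. Strong convergence holds for all admissible data with $J(g)\le\kappa$ exactly when $\kappa<1+\sqrt{\mu/(2-\mu)}$. The norm-ratio rule of [5] can fail already for a Hölder continuous factor, which gives a precise sense in which the inner-product rule is stronger. For weights satisfying (14), the supremum of the thresholds of all deterministic nonincreasing rules is $2$, and rule (4) approaches it as $\mu\to1$.

We have not determined whether some rule handles the value $\kappa=2$ itself. The lower bound does not cover rules that increase the stepsize, or schemes that use different stepsizes in the two projections.
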